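# Orientability and the Average-Case Cost of Finding Maximum Cliques on Surfaces

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

On a uniformly random planar graph, the Metropolis algorithm finds a maximum clique in $\Theta(n)$ expected steps, which is optimal among black-box algorithms. We replace the plane by an arbitrary fixed closed surface. Averaged over the input, the black-box complexity remains $\Theta(n)$ on every orientable surface, but it is $\Theta(n^{7/4})$ on every non-orientable one. The Metropolis algorithm at any constant temperature attains both bounds. We also determine the order of the expected runtime of three further heuristics, with parameters that are optimal in the plane. For the (1+1) evolutionary algorithm, exactly six exponents occur over all surfaces. These effects come from rare inputs. They rest on the exact order of the probability that the random graph contains a fixed graph with non-planar components. Finally, on an orientable surface other than the sphere, an adversary who must keep the graph embeddable cannot change the order of the complexity by inserting edges. Moving a single edge raises it to $\Theta(n^{3/2})$.

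## 1. INTRODUCTION

General search heuristics learn about an instance only by evaluating candidate solutions. For the maximum clique problem on a graph $G$ with vertices $v_1,\dots,v_n$, a candidate is a vertex set $x$, written as a bit-string. Its value is

$$f_G(x):=\begin{cases}|x|&\text{if $x$ is a clique,}\\-\infty&\text{otherwise.}\end{cases}$$

The *runtime* is the number of evaluations until a maximum clique is first queried.

Storch [17] compared four ways of escaping local optima of $f_G$ on planar graphs: global mutations, restarts, populations, and the acceptance of worse solutions. He showed that the last one, the Metropolis algorithm, is asymptotically optimal. It needs $\Theta(n^2)$ expected steps in the worst case and $\Theta(n)$ on a uniformly random planar graph. The linear bound survives if an adversary inserts edges, or changes a small linear number of them.

These results use the fact that a random planar graph is full of 4-cliques and cannot contain a larger one. On any other surface a larger clique is possible. We ask what this possibility costs.

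Let $S$ be a closed connected surface. Its *Euler genus* $h$ is $2g$ for the sphere with $g$ handles, and the number of crosscaps if $S$ is non-orientable. A *graph on $S$* is a simple graph that can be embedded in $S$. Let $\mathcal G_n(S)$ be uniform among the graphs on $S$ with vertices $v_1,\dots,v_n$. The algorithms in the next theorem are defined in Sections 4–8.

**THEOREM 1.** *Let $S$ be a fixed surface other than the sphere, and let $T\ge0$ be constant. The expected runtime on $\mathcal G_n(S)$, over the input and the random bits of the algorithm, is $\Theta(n^\alpha)$, with $\alpha$ as follows. The column for the sphere is from [17].*

| | sphere | torus | orientable, $h\ge4$ | projective plane | Klein bottle | non-orientable, $h\ge3$ |
|---|---|---|---|---|---|---|
| (1+1) EA$_{1/n}$ | 5 | 13/2 | 9 | 31/4 | 19/2 | 41/4 |
| (1+1) RRLS$_n$ | 1 | 1 | 1 | 7/4 | 7/4 | 7/4 |
| (16n+1) RLS | 5/3 | 5/3 | 5/3 | 7/4 | 7/4 | 7/4 |
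| MA$_T$ | 1 | 1 | 1 | 7/4 | 7/4 | 7/4 |
| best black-box algorithm | 1 | 1 | 1 | 7/4 | 7/4 | 7/4 |

Thus a single crosscap is more harmful than any fixed number of handles, except for the EA. The population-based algorithm is suboptimal on every orientable surface and optimal on every non-orientable one.

The exponent $7/4$ has a short explanation. Each unit of Euler genus multiplies the number of graphs by about $n^{5/4}$. A 5-clique can be attached at any of $n$ vertices, but it uses up a crosscap or a handle. This suggests probabilities $n^{-1/4}$ and $n^{-3/2}$, respectively. Finding that clique takes $n^2$ steps, so the contributions to the mean are $n^{7/4}$ and $n^{1/2}$. The difference is one of expectations: on all but a fraction $O(n^{-1/4})$ of the inputs, the Metropolis algorithm is linear on every surface.

Let us describe the earlier work. The Metropolis algorithm for cliques was studied by Jerrum [9], and black-box complexity was introduced by Droste, Jansen, and Wegener [6]. Storch [18] extended his analysis to sparse semi-random graphs. Skachkov and Dorn [16] recently proved approximation guarantees for the Metropolis process on minor-free graphs, for problems such as maximum independent set.

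The study of $\mathcal G_n(S)$ began with McDiarmid [10]. Our main external tool is the enumeration of graphs on surfaces by Chapuy, Fusy, Giménez, Mohar, and Noy [4]; see also [2, 8]. They cut along short non-contractible curves to show that such curves are rare, and we borrow this idea. Small non-planar components are known to be absent with high probability in related models [5, 12]. Statements of this kind cannot separate the columns above. We need the exact polynomial order of the probability of a non-planar subgraph (Theorem 4), which to our knowledge is new.

Section 2 collects tools, and Section 3 treats non-planar subgraphs. Sections 4–7 analyze the four heuristics, and Section 8 proves the black-box lower bounds. Section 9 treats semi-random inputs, and Section 10 concludes.

## 2. PRELIMINARIES

Constants may depend on $S$, and $n$ is large. In this section $S$ may be the sphere; afterwards it is not. Let $\omega(G)$ be the clique number of $G$, and let $a_S(n)$ be the number of graphs on $S$ with vertices $v_1,\dots,v_n$. We use the following known facts.

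**(F1)** There is a constant $\gamma\approx27.23$ such that $a_S(n)=\Theta(n!\,w_h(n))$, where $w_h(n):=n^{5h/4-7/2}\gamma^n$ [4, Theorems 1.1 and 1.2].

**(F2)** A graph on $S$ has at most $8n+O(1)\le9n$ cliques [7]. Their sizes are bounded by a constant.

**(F3)** The Euler genus and the orientable genus of a graph are additive over components. The Euler genus of $K_k$, $k\ge3$, is $\lceil(k-3)(k-4)/6\rceil$, and its orientable genus is $\lceil(k-3)(k-4)/12\rceil$ [14]. Joining two components of a graph on $S$ by an edge gives a graph on $S$. Consequently $\mathcal G_n(S)$ is connected with probability at least $1/e$ [10, 13].

**(F4)** Let $J$ be a fixed connected planar graph. With probability $1-e^{-\Omega(n)}$, the graph $\mathcal G_n(S)$ has $\Omega(n)$ vertex sets that induce $J$ and are left by exactly one edge; see [12, Theorem 13 and (10)].

Let $K_5^-$ be $K_5$ minus an edge. A *gadget* is a vertex set that induces $K_5^-$ and is left by exactly one edge, this edge starting at an end of the missing edge. The other end of the missing edge is the *free vertex*. To *close* a gadget means to insert the missing edge. Gadgets contain 4-cliques, and their vertices have degree at most 4. Distinct gadgets are disjoint, since $K_5^-$ is 2-edge-connected.

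Apply (F4) to two copies of $K_5^-$ joined by an edge between ends of their missing edges. Each resulting set contains a gadget, and each gadget lies in $O(1)$ such sets. Hence there is $\delta>0$ such that $\mathcal G_n(S)$ has at least $\delta n$ gadgets with probability $1-e^{-\Omega(n)}$. We fix one $\delta$ for all surfaces of Euler genus at most $h$. An $n$-vertex graph is *typical* if it has at least $\delta n$ gadgets and clique number 4.

Several proofs modify a graph near a few marked vertices. The next lemma handles the vertex labels.

**LEMMA 2.** *Let $q,c,K$ be constants. Let $\mathcal B$ be a set of graphs on $v_1,\dots,v_{n+q}$, each with $c$ marked vertices of degree at most $K$, and let $\mathcal B$ be closed under relabelling. Let $\mathcal B_0$ consist of the members in which each of $v_{n+1},\dots,v_{n+q}$ is marked or adjacent to a marked vertex. Then*

$$|\mathcal B_0|/n!=O\big(|\mathcal B|/(n+q)!\big).$$

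*The same holds if the members are counted with non-negative isomorphism-invariant weights.*

PROOF. A uniformly random relabelling puts $q$ given labels into a given set of at most $c(K+1)$ vertices with probability $O(n^{-q})$. □

The proof of the next lemma uses vertex splitting, in the spirit of McDiarmid and Reed [11].

**LEMMA 3.** *For every fixed integer $r\ge1$, the expectation of $\sum_v\deg(v)^r$ in $\mathcal G_n(S)$ is $O(n)$.*

PROOF. We may assume $r\ge2$. Fix an embedding of each graph $G$ on $S$. Choose a vertex $v$ and $r$ edges at $v$. They cut the cyclic order at $v$ into $r$ intervals, each starting with a chosen edge. Move each interval to a new vertex adjacent to $v$, and mark $v$, which now has degree $r$.

The result is a graph on $S$ with $n+r$ vertices. It determines $G$, the vertex $v$, and the chosen edges. Lemma 2 and (F1) give

$$\sum_G\sum_v\binom{\deg(v)}r=O\big(n!\,(n+r)\,w_h(n+r)\big)=O(n\,a_S(n)).$$

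Finally, $d^r=O(1+\binom dr)$. □

## 3. NON-PLANAR SUBGRAPHS

For a graph $H$ on $S$, let $\eta(H)$ be the least Euler genus of a surface in which $H$ embeds. If $S$ is orientable, only orientable surfaces are admitted in this definition. For a subgraph $C$ of $G$, let $D(C)$ be the sum of the degrees in $G$ of its vertices.

**THEOREM 4.** *Let $H$ be a fixed graph on $S$ with $c\ge1$ components, all non-planar, and let $\eta=\eta(H)$.*

1. *The expected number of copies of $H$ in $\mathcal G_n(S)$ is $O(n^{c-5\eta/4})$. If $H$ is connected, the same bound holds when each copy $C$ has weight $D(C)^r$, for any fixed integer $r\ge1$.*
2. *With probability $\Omega(n^{c-5\eta/4})$, the graph $\mathcal G_n(S)$ consists of a typical graph $R$, a disjoint copy of $H$, and one edge from each component of this copy to $R$.*

*In particular, $\mathcal G_n(S)$ contains $H$ with probability $\Theta(n^{c-5\eta/4})$.*

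PROOF. Part 1. Fix an embedding of $G$ in $S$ and a copy of $H$ in $G$. Let $H_i$ be a component of the copy, with $m_i$ edges. Let $N$ be a thin regular neighbourhood of $H_i$, with $f$ boundary circles. Capping these circles with discs gives a closed surface $\widehat N$ containing $H_i$. Let $\eta_i$ be its Euler genus.

At a vertex $v$ of $H_i$, the edges of $H_i$ bound $\deg_{H_i}(v)$ *corners*. Every other edge at $v$ leaves $N$ through one of them. We perform the following surgery.

- Remove the interior of $N$, and with it $H_i$.
- For each of the $2m_i$ corners, put a vertex on the boundary of $N$. The edges that left through this corner now start at this vertex.
- Glue in a sphere with $f$ holes in place of $N$, preserving orientability if $S$ is orientable.
- Put a marked vertex $z_i$ into this patch, and join it to all $2m_i$ corner vertices.

The last step needs no crossings. Indeed, after some of the arcs have been drawn, every region of the patch borders one of them, so its points can still be reached from $z_i$.

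The new graph is simple. The new surface is connected, and its Euler characteristic is

$$\chi(S)-\chi(N)+(2-f)=\chi(S)+\eta_i.$$

Treat all $c$ components in turn. Since $H$ embeds in the connected sum of the surfaces $\widehat N$, we have $\sum_i\eta_i\ge\eta$. We obtain a graph $G'$ on a surface of Euler genus at most $h-\eta$, with $c$ marked vertices of bounded degree.

Each vertex of the copy passes its label to one of its corners. The other corners and the $z_i$ receive new labels. The corners are exactly the neighbours of the marked vertices. Hence the marked graph $G'$ determines $G$ and the copy up to $O(1)$ choices: which corners to merge, and where to put the edges of $H$. By Lemma 2 and (F1), there are $O(n!\,n^c\,w_{h-\eta}(n))$ pairs of a graph and a copy. Dividing by $a_S(n)$ proves the first claim.

Now let $H$ be connected. The surgery gives $D(C)=\sum_{u\sim z_1}\deg_{G'}(u)$. Moreover,

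$$\sum_{z:\,\deg(z)=2m_1}\Big(\sum_{u\sim z}\deg(u)\Big)^r\le(2m_1)^{r-1}\sum_u\deg(u)^{r+1}.$$

By Lemma 3, the right side has mean $O(n)$ on each of the finitely many surfaces that can arise. The weighted form of Lemma 2 gives the second claim.

Part 2. If $\eta=h$, let $S'$ be the sphere. Otherwise let $S'$ have Euler genus $h-\eta$ and the same orientability as $S$. Then the disjoint union of $H$ and any graph on $S'$ is a graph on $S$. By Part 1 for $K_5$ and by Section 2, a fraction $1-o(1)$ of the graphs on $S'$ is typical.

Let $H$ have $k$ vertices. Choose $k$ labels for $H$ and a typical graph $R$ on $S'$ with the remaining labels. Join each component of $H$ to an arbitrary vertex of $R$. By (F3) we obtain a graph on $S$. The number of ways to do this is

$$\Omega\Big(\tbinom nk\,a_{S'}(n-k)\,n^c\Big)=\Omega\big(n^{c-5\eta/4}a_S(n)\big).$$

It remains to show that each graph arises $O(1)$ times; a similar count appears in [5]. Each attached component occupies a connected non-planar set of at most $k$ vertices, all of degree at most $k$. Every vertex lies in $O(1)$ such sets. By (F3), at most $h$ such sets are pairwise disjoint. So there are $O(1)$ of them in total. □

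From now on, let

$$\beta:=\begin{cases}3/2&\text{if $S$ is orientable,}\\1/4&\text{otherwise.}\end{cases}$$

Theorem 4 gives $\Pr[\omega(\mathcal G_n(S))\ge5]=\Theta(n^{-\beta})$. In particular, $\mathcal G_n(S)$ is typical with probability $1-O(n^{-\beta})$.

## 4. GLOBAL SEARCH

**ALGORITHM 5. (1+1) EA$_{1/n}$.** Start with $x=\emptyset$. In each step, obtain $y$ from $x$ by flipping each bit independently with probability $1/n$. Replace $x$ by $y$ if $f_G(y)\ge f_G(x)$.

A given string at bounded Hamming distance $i$ is created with probability $\Theta(n^{-i})$. By (F2), a clique at distance at least 2 is created with probability at most $9/n$. Let $d(G)$ be the largest $d\ge0$ such that $G$ has disjoint cliques of sizes $d$ and $d+1$.

**LEMMA 6.**

1. *On every graph $G$ on $S$, the expected runtime of the EA is $O(n^{2d(G)}+n)$.*
2. *On $\mathcal G_n(S)$ it is $\Theta(n^\alpha)$, with $\alpha$ as in the first row of Theorem 1.*

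PROOF. Part 1. We follow the argument of [17]. Let the current clique $x$ have size $j<\omega(G)$, and fix a clique $C$ of size $j+1$. The cliques $x\setminus C$ and $C$ are disjoint, so $|x\setminus C|\le d(G)$. Thus some $j$-subset of $C$ is within distance $2d(G)$ of $x$. This holds for every $j$-clique, so after $O(n^{2d(G)})$ expected steps the EA has improved or is at a $j$-subset of $C$.

From such a subset, a step improves with probability $\Omega(1/n)$ and moves to another $j$-clique with probability at most $9/n$. So the next change takes $O(n)$ expected steps and is an improvement with probability $\Omega(1)$. There are $O(1)$ values of $j$.

Part 2. By Part 1, the expected runtime is

$$O\Big(n^6+\sum_{d\ge4}n^{2d}\Pr[d(\mathcal G_n(S))\ge d]\Big),$$

and the sum has $O(1)$ non-zero terms. Apply Theorem 4 to $H_4:=K_5$ and, for $d\ge5$, to the disjoint union $H_d$ of $K_d$ and $K_{d+1}$. The term for $d$ vanishes unless $H_d$ embeds in $S$. Otherwise its exponent is at most $8-\beta$ for $d=4$, and at most $2d+2-5\eta(H_d)/4$ for $d\ge5$. By (F3) these bounds are:

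| | $d=4$ | $d=5$ | $d=6$ |
|---|---|---|---|
| $S$ orientable | $13/2$ | $7$, if $h\ge4$ | $9$, if $h\ge4$ |
| $S$ non-orientable | $31/4$ | $19/2$, if $h\ge2$ | $41/4$, if $h\ge3$ |

In each case $H_d$ embeds exactly under the stated condition. For $d\ge7$ we have $\eta(H_d)\ge\lceil(d-3)^2/3\rceil\ge6$. These terms need $h\ge6$ and have exponent at most $17/2$, so the term $d=6$ dominates them. This proves the upper bounds.

For the lower bounds, let $d\in\{4,5,6\}$ and let $G$ be as in Part 2 of Theorem 4 with $H=H_d$. It suffices to show that the expected runtime on $G$ is $\Omega(n^{2d})$. Let $C$ be the attached $(d+1)$-clique. For $d\ge5$, let $Q$ be the attached $d$-clique.

We use one observation. Suppose $x$ is a non-empty proper subset of a clique $K$ whose vertices have bounded degree. Then a step changes $x$ with probability $O(1/n)$. So with probability $\Omega(1)$ the next change adds one vertex of $K$, and with probability $\Omega(1)$ the EA climbs to $K$.

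At most two gadgets of $R$ meet an attaching edge. With probability $\Omega(1)$, the first step selects a single vertex of another gadget, and the EA then climbs to a 4-clique of $R$. From then on every current clique lies in $R$, in $Q$, or in $C$.

Let $d\ge5$. From a 4-clique of $R$, the EA can leave $R$ only for one of $O(1)$ subsets $y$ of $Q$ or $C$ with $|y|\ge4$. The distance to $y$ is $4+|y|$, so the 4-subsets of $Q$ are among the most likely targets. Hence, with probability $\Omega(1)$, the EA leaves $R$ for a subset of $Q$ and climbs to $Q$.

In all cases, the EA reaches a $d$-clique disjoint from $C$ with probability $\Omega(1)$, without having queried $C$. It stays at such cliques until it creates a subset of $C$ of size at least $d$. Each step does so with probability $O(n^{-2d})$. □

The last argument also applies to $H_d$ together with isolated vertices, for any fixed $d\ge5$. So the worst-case exponent of the EA is unbounded as $h$ grows, whereas the average-case exponent never exceeds $41/4$.

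## 5. MULTI-START STRATEGY

**ALGORITHM 7. (1+1) RRLS$_n$.** Start with $x=\emptyset$. In each step, obtain $y$ by flipping one uniformly chosen bit of $x$, and replace $x$ by $y$ if $f_G(y)\ge f_G(x)$. Restart from $\emptyset$ after every $n$ steps.

This algorithm is sensitive to the degrees around a maximum clique. That is why Theorem 4 includes weights.

**LEMMA 8.** *The expected runtime of the (1+1) RRLS$_n$ on $\mathcal G_n(S)$ is $O(n+n^{2-\beta})$.*

PROOF. Let $C$ be a maximum clique of $G$, of size $k\ge2$; the case $k=1$ is trivial. A phase of $n$ steps starts with a vertex of $C$ with probability at least $1/n$.

Suppose $x$ is a non-empty proper subset of $C$. At most $D(C)$ vertices extend $x$, at least one of them lies in $C$, and all are equally likely to be tried. So with probability $\Omega(1/D(C))$, the next extension occurs within $\lfloor n/k\rfloor$ steps and stays in $C$. Hence the phase ends in $C$ with probability $\Omega(D(C)^{1-k}/n)$. These events are disjoint for different $C$. The expected runtime on $G$ is therefore

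$$O\Big(n^2\Big/\sum_CD(C)^{1-k}\Big),$$

where the sum is over the maximum cliques.

For typical $G$, the gadgets make this $O(n)$. Other graphs with $\omega(G)\le4$ have total probability $e^{-\Omega(n)}$ and runtime $O(n^5)$. If $\omega(G)\ge5$, the bound is at most a constant times

$$n^2\sum_{C\text{ clique},\ |C|\ge5}D(C)^{|C|-1}.$$

By Part 1 of Theorem 4, this has expectation $O(n^{2-\beta})$. □

## 6. LARGE POPULATION

**ALGORITHM 9. (16n+1) RLS.** Start with $\mu=16n$ copies of $\emptyset$. In each step, obtain $y$ by flipping one uniformly chosen bit of a uniformly chosen individual. If $y$ is not in the population, insert it and then remove a worst individual.

By (F2), at least $7n$ copies of $\emptyset$ are always present. Non-cliques are discarded at once. Every non-empty clique that has been created stays in the population, in exactly one copy. A given mutation of it has probability $1/(\mu n)$.

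**LEMMA 10.** *The expected runtime of the (16n+1) RLS on $\mathcal G_n(S)$ is*

1. *$O(n^{5/3}+n^{2-\beta})$, and*
2. *$\Omega(n^{5/3})$.*

PROOF. Part 1. On every graph on $S$, a fixed maximum clique is built vertex by vertex in $O(\mu n)=O(n^2)$ expected steps. It remains to prove the bound $O(n^{5/3})$ for typical graphs, which we do as in [17].

Take $m\ge\delta n$ disjoint 4-cliques and order the vertices of each. Say that one of them has *reached level $j$* if the set of its first $j$ vertices is in the population. We wait successively until

- $m/2$ of them have reached level 1,
- $n^{2/3}$ have reached level 2,
- $n^{1/3}$ have reached level 3, and
- one has reached level 4.

In these four phases, a step makes progress with probability $\Omega(1)$, $\Omega(n^{-1})$, $\Omega(n^{-4/3})$, and $\Omega(n^{-5/3})$, respectively. Each phase takes $O(n^{5/3})$ expected steps.

Part 2. Let $x_4$ be the first 4-clique created. It is created from a 3-clique $x_3$, which was created from a 2-clique $x_2$, which was created from a clique $x_1$ of size 1 or 3. These four cliques share a vertex $v$. Their union consists of $v$ and at most four neighbours of $v$. So $G$ has $O(\sum_v\deg(v)^4)$ such sequences.

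The three mutations of a given sequence occur within $t$ steps with probability at most $t^3/(\mu n)^3$. By Lemma 3, a 4-clique is therefore created within $t$ steps with probability $O(t^3/n^5)$. This is at most $1/2$ when $t$ is a small constant times $n^{5/3}$. Since $\omega(\mathcal G_n(S))\ge4$ with probability $1-o(1)$, the claim follows. □

## 7. NON-ELITISM SELECTION

**ALGORITHM 11. MA$_T$.** Start with $x=\emptyset$. In each step, obtain $y$ by flipping one uniformly chosen bit of $x$. If $y$ is a larger clique, accept it. If it is a smaller clique, accept it with probability $e^{-T}$. Reject non-cliques.

**LEMMA 12.** *Let $T\ge0$ be constant.*

1. *If a graph on $S$ has $m$ pairwise disjoint maximum cliques, the expected runtime of the MA$_T$ on it is $O(n^2/m)$.*
2. *On $\mathcal G_n(S)$ the expected runtime is $O(n+n^{2-\beta})$.*

PROOF. Part 1. As in [17], we view the algorithm as a random walk on an electrical network whose nodes are the cliques. With $\lambda=e^T$, the edge from $C$ to $C\cup\{v\}$ has conductance $\lambda^{|C|}/n$. A loop raises the total conductance at $C$ to $\lambda^{|C|}$. By (F2), these totals sum to $O(n)$.

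Merge all maximum cliques into one node. The $m$ disjoint cliques give $m$ internally disjoint paths from $\emptyset$ to this node, each of resistance $O(n)$. The effective resistance is thus $O(n/m)$. The commute time is the product of the total conductance and the effective resistance [3], and it bounds the hitting time.

Part 2. Use $m\ge\delta n$ for typical graphs and $m=1$ for all others. □

## 8. BLACK-BOX COMPLEXITY

A *black-box algorithm* chooses each query, possibly at random, from the previous queries and their values [6]. It may know $S$, $n$, and the input distribution. For lower bounds under a fixed distribution, it suffices to consider deterministic algorithms.

The main step is to show that a 5-clique is hard to find when it is hidden among many gadgets.

**LEMMA 13.** *Let $R$ be a random graph on $v_1,\dots,v_n$ whose distribution is invariant under relabelling. Suppose that $R$ always has clique number 4 and at least $\delta n/2$ gadgets. Obtain $G$ by closing a uniformly chosen gadget. Then every black-box algorithm has expected runtime $\Omega(n^2)$ on $G$.*

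PROOF. Let $R$ have $m$ gadgets. Let $A$ be the set of their free vertices, and let $B_1,\dots,B_m$ be the gadgets without their free vertices. Condition on the orbit of $R$ under permutations of the labels in $A$. Then $A$, the graph $R-A$, and the sets $B_i$ are fixed. The matching between $A$ and the sets $B_i$ is uniformly random.

A query $x$ *tests* the pair $(a,B_i)$ if $a\in A\cap x$ and $\emptyset\ne x\setminus\{a\}\subseteq B_i$. The test is a *hit* if $a$ is matched to $B_i$. A query tests at most one pair. If it tests none, its value does not depend on the matching. A test that is not a hit has value $-\infty$. The value of a hit in $R$ depends only on $x$.

Run the algorithm on $R$ for $t=\lfloor m^2/70\rfloor$ steps, and put $s=\lfloor m/2\rfloor$. Suppose we are given the times at which the first $s$ distinct pairs are first hit. Then we can reconstruct the run up to the last of these times, and hence these $s$ pairs. Any $s$ given pairs all belong to the matching with probability at most $(m-s)!/m!\le(2/m)^s$. So the probability that at least $s$ distinct pairs are hit is at most

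$$\binom ts\Big(\frac2m\Big)^s\le\Big(\frac{2et}{sm}\Big)^s\le\Big(\frac{6e}{70}\Big)^s\le\frac14.$$

The runs on $R$ and on $G$ agree until the pair of the closed gadget is hit. The closed gadget is the only maximum clique of $G$, and querying it is such a hit. It is chosen independently of the run on $R$. Hence the algorithm succeeds within $t$ steps with probability at most $1/4+1/2$. □

**LEMMA 14.** *On $\mathcal G_n(S)$, every black-box algorithm has expected runtime*

1. *$\Omega(n)$, and*
2. *$\Omega(n^{7/4})$ if $S$ is non-orientable.*

PROOF. Part 1. This is the argument of [17]. By symmetry and (F2), a fixed set of at least two vertices is a clique with probability at most $19/n$. Consider the first $\lfloor n/38\rfloor$ queries that the algorithm makes when all such sets receive the value $-\infty$. With probability at least $1/2$, these answers are all correct. With probability $1-o(1)$, the graph has an edge.

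Part 2. Let $S'$ be $S$ with one crosscap removed. Let $R$ be uniform among the typical $n$-vertex graphs on $S'$, and let $G$ be as in Lemma 13. The closed gadget embeds in the projective plane and is attached by a single edge. So $G$ is a graph on $S$.

Each value $G_0$ of $G$ has a unique 5-clique, so it arises from at most ten graphs $R$. Thus $\Pr[G=G_0]=O(1/(n\,a_{S'}(n)))$. By (F1),

$$\Pr[\mathcal G_n(S)=G_0]=\frac1{a_S(n)}=\Omega(n^{-1/4})\cdot\Pr[G=G_0].$$

Now apply Lemma 13. □

Lemmas 6, 8, 10, 12, and 14 together prove Theorem 1.

## 9. SEMI-RANDOM GRAPHS ON SURFACES

An adversary now sees $\mathcal G_n(S)$ and modifies it, possibly at random. The result must be a graph on $S$. We consider four models, and in each we take the worst adversary.

- $\mathcal G_n^+$: any number of edges may be inserted.
- $\mathcal G_n^{(b)}$: at most $b$ insertions and deletions are allowed in total, for a constant $b\ge2$.
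- $\mathcal G_n^\star$: at most $\varepsilon n$ insertions and deletions are allowed, for a constant $\varepsilon>0$.
- $\mathcal G_n^-$: any number of edges may be deleted.

All but the second are the models of [17], transferred to $S$.

We need a convolution estimate. For fixed $x,y\neq-1$, splitting the sum at $n/2$ gives $\sum_{s=1}^{n-1}s^x(n-s)^y=O(n^{x+y+1}+n^x+n^y)$. Hence, for $j\in\{1,2\}$ and integers $0\le h_1\le h_2$,

$$\sum_{s=1}^{n-1}s^jw_{h_1}(s)\,(n-s)^jw_{h_2}(n-s)=w_{h_1+h_2}(n)\cdot O\big(n^{2j-5/2}+n^{j-5h_1/4}\big).\tag{1}$$

The *face-width* of an embedding in $S$ is the least number of points in which a non-contractible simple closed curve meets the graph. The minimum is attained by a curve that meets only vertices, and deleting a vertex lowers it by at most one [14, Chapter 5]. Robertson and Seymour [15] proved that for every graph $J$ on $S$ there is a constant $k$ such that every graph embedded in $S$ with face-width at least $k$ has $J$ as a minor.

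**LEMMA 15.** *Let $b$ be constant. The probability that at most $b$ changes can turn $\mathcal G_n(S)$ into a graph on $S$ with a 5-clique is $O(n^{-1/2})$ if $S$ is orientable, and $O(n^{-1/4})$ otherwise.*

PROOF. Let $J$ be a disjoint union of as many copies of $K_5$ as can be embedded together in $S$. Suppose that $b$ changes to $G$ give a graph on $S$ with a 5-clique $X$. Let $Y$ consist of $X$ and one end of each changed pair. Then $G-Y$ is a subgraph of the new graph and is disjoint from $X$. By the choice of $J$, it has no $J$-minor. Hence every embedding of $G$ in $S$ has bounded face-width.

Take an embedding and a non-contractible simple closed curve that meets $G$ only in $O(1)$ vertices. Cut along the curve, which duplicates these vertices. Cap each new boundary circle with a disc. Put a marked vertex into each disc and join it to the vertices on the circle. The result determines $G$ up to $O(1)$ choices, so Lemma 2 and (F1) apply. There are three cases.

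*Case 1: the curve is one-sided.* Then $S$ is non-orientable. We get Euler genus $h-1$ and one marked vertex. The probability is $O(n\cdot n^{-5/4})$.

*Case 2: the curve is two-sided and non-separating.* We get Euler genus $h-2$ and two marked vertices. The probability is $O(n^2\cdot n^{-5/2})$.

*Case 3: the curve separates.* We get two surfaces with Euler genera $1\le h_1\le h_2$, where $h_1+h_2=h$, and one marked vertex on each. By (1) with $j=1$, the probability is $O(n^{-1/2}+n^{1-5h_1/4})$. If $S$ is orientable, then $h_1\ge2$. □

For the matching lower bound, we show that a whole handle is often occupied by a single edge.

**LEMMA 16.** *Let $S$ be orientable, and let $S'$ be $S$ with one handle removed. With probability $\Omega(n^{-1/2})$, the graph $\mathcal G_n(S)$ has an edge whose deletion leaves a typical graph on $S'$.*

PROOF. A *link* is a vertex set that induces $K_5^-$ and is left by exactly two edges, one at each end of the missing edge. It is *essential* if these two edges are not bridges. In that case a path through the rest of the graph joins the two ends.

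We first show that $\mathcal G_n(S')$ has an essential link with probability $o(1)$. Let $W$ be an essential link of a graph $R$ embedded in $S'$. Let $N$ be a regular neighbourhood of its $K_5^-$, with $f$ boundary circles, and let $\widehat N$ be the capped surface, of Euler genus $\eta_0$. Suppose that removing the interior of $N$ leaves $p\le f$ components. After capping, these components contain $R-W$. By Euler's formula, their Euler genera sum to

$$(h-2)-\eta_0-2(f-p).$$

If $\eta_0>0$, then $\eta_0\ge2$. If $\eta_0=0$, the ends of the missing edge share no face in $\widehat N$, since $K_5$ is not planar. The two leaving edges then cross different boundary circles. The outside path connects these circles, so $p<f$.

In both cases $h\ge4$, and $R-W$ embeds in the orientable surface of Euler genus $h-4$. By choosing $W$, the graph $R-W$, and the outer ends of the two leaving edges, we see from (F1) that the expected number of essential links is $O(n^2\cdot n^{-5/2})=o(1)$.

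Let $\mathcal R$ be the set of connected typical $n$-vertex graphs on $S'$ without essential links. By (F3), $|\mathcal R|=\Omega(a_{S'}(n))$. Consider triples $(R,a,v)$, where $R\in\mathcal R$, the vertex $a$ is the free vertex of a gadget, and $v$ lies outside this gadget. There are $\Omega(n^2a_{S'}(n))$ triples. Each gives a graph $G=R+\{a,v\}$ on $S$, in which the gadget has become an essential link.

We bound the number of triples that give the same $G$. Such a triple $(R',a',v')$ is determined by $(a',v')$, and $\{a',v'\}$ leaves an essential link $W'$ of $G$. Only $O(1)$ links contain $a$ or $v$, since the vertices of a link have bounded degree. If $W'$ contains neither, it is a link of $R$, and there it is not essential. Then $\{a',v'\}$ is a bridge of $R$ but not of $G$, so it separates $a$ from $v$ in $R$. Hence the number of triples giving $G$ is

$$O\big(1+\#\{\text{bridges of $R$ separating $a$ from $v$}\}\big).$$

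We sum this bound over all triples. A bridge with sides of sizes $s$ and $n-s$ separates $2s(n-s)$ ordered pairs, and it can be placed between its sides in $s(n-s)$ ways. By (F3), the sides embed in orientable surfaces whose Euler genera sum to $h-2$. So (F1) and (1) with $j=2$ bound the sum by $O(n^2a_{S'}(n))$.

By the Cauchy–Schwarz inequality, the triples give $\Omega(n^2a_{S'}(n))=\Omega(n^{-1/2}a_S(n))$ distinct graphs. □

**THEOREM 17.** *Let $S$ be a fixed surface other than the sphere, and let $T\ge0$, $b\ge2$, and $\varepsilon>0$ be constant. The expected runtime of the MA$_T$, and that of the best black-box algorithm, are both as follows.*

| | $\mathcal G_n^+$ | $\mathcal G_n^{(b)}$ | $\mathcal G_n^\star$ | $\mathcal G_n^-$ |
|---|---|---|---|---|
| $S$ orientable | $\Theta(n)$ | $\Theta(n^{3/2})$ | $\Theta(n^2)$ | $\Theta(n^2)$ |
| $S$ non-orientable | $\Theta(n^{7/4})$ | $\Theta(n^{7/4})$ | $\Theta(n^2)$ | $\Theta(n^2)$ |

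PROOF. *Upper bounds.* Lemma 12 gives $O(n^2)$ in all models. In $\mathcal G_n^+$ and $\mathcal G_n^{(b)}$, the modified graph has $\Omega(n)$ disjoint 4-cliques with probability $1-e^{-\Omega(n)}$. So Lemma 12 gives $O(n+\rho n^2)$, where $\rho$ is the probability that the adversary can produce a 5-clique.

For $\mathcal G_n^{(b)}$, Lemma 15 bounds $\rho$. For $\mathcal G_n^+$, suppose the adversary can make $X$ a 5-clique. Then inserting only the missing edges within $X$ gives a graph on $S$. This graph and $X$ determine the original graph up to $2^{10}$ choices. Theorem 4 gives $\rho=O(n^{-\beta})$.

*Lower bound for $\mathcal G_n^+$, and for $\mathcal G_n^{(b)}$ with $S$ non-orientable.* The adversary does nothing, and Lemma 14 applies.

*Lower bound for $\mathcal G_n^{(b)}$ with $S$ orientable.* If edges as in Lemma 16 exist, the adversary deletes a uniformly chosen one and then closes a uniformly chosen gadget. The result is a graph on $S$, because the new 5-clique can use the freed handle. Conditioned on this case, Lemma 13 applies. The expected runtime is $\Omega(n^{-1/2}\cdot n^2)$.

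*Lower bound for $\mathcal G_n^\star$.* An $s$-vertex graph on $S$ has a set of $O(\sqrt s)$ vertices whose removal leaves components of size at most $2s/3$ [1]. Apply this repeatedly to the non-planar components, of which there are at most $h$ at any time. We obtain a set $Y$ of $O(\sqrt n)$ vertices whose removal leaves a planar graph.

By Lemma 3, with probability $1-o(1)$ the input is typical and satisfies $\sum_v\deg(v)^2\le n\log n$. By the Cauchy–Schwarz inequality, $Y$ then meets $O(n^{3/4}\sqrt{\log n})=o(n)$ edges. In this case the adversary deletes a uniformly chosen smallest edge set whose removal leaves a planar graph. At least $\delta n/2$ gadgets survive. The adversary closes a uniformly chosen gadget, and Lemma 13 applies.

*Lower bound for $\mathcal G_n^-$.* The adversary keeps one uniformly chosen edge. By symmetry this edge is a uniformly random pair of vertices, and finding it takes $\Omega(n^2)$ expected queries [17, Lemma 18]. □

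## 10. CONCLUSIONS

On a fixed surface, the average-case black-box complexity of the maximum clique problem depends only on orientability: it is $\Theta(n)$ or $\Theta(n^{7/4})$. The Metropolis algorithm is optimal on every surface, and it remains optimal in all four semi-random models. The robustness of the linear bound, however, is special to the sphere. On every other orientable surface, one deletion followed by one insertion destroys it.

On orientable surfaces other than the sphere, Theorem 17 gives $\Theta(n^{3/2})$ for every constant budget $b\ge2$ and $\Theta(n^2)$ for linear budgets. We leave open how the complexity passes from one to the other as the budget grows. We also leave open what happens when the genus grows with $n$.
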